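\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\DT}{\mathfrak{T}}

\title{Event-Triggered Exponential Stabilization of Affine Systems with a Locally Strongly Convex CLF: Dwell Time of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proskurnikov and Mazo proved that a control Lyapunov function (CLF) with exponential rate $\gamma$ yields an event-triggered controller with rate $\sigma\gamma$, for any $\sigma\in(0,1)$. Their theorem needs a non-degeneracy condition on the closed-loop vector field and guarantees a dwell time of order $(1-\sigma)^2$. Under the same assumptions, we improve this order to $1-\sigma$. We then remove the non-degeneracy condition for affine systems with a closed convex input set, a locally bounded nominal feedback, and a $C^{1,1}$ CLF that is strongly convex near the origin. The triggering rule is unchanged, but the feedback is redesigned. If the vector fields are also $C^{1,1}$ and the CLF is $C^{2,1}$, the guaranteed dwell time is of order $\sqrt{1-\sigma}$. The bounds are uniform on compact sets of initial states, and in the worst case no sample-and-hold controller can improve either order. Counterexamples show that neither the affine structure nor strong convexity can simply be dropped.
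\end{abstract}

\section{Introduction}

A control Lyapunov function (CLF) reduces the stabilization of a nonlinear system to a pointwise choice of the input~\cite{Artstein,Sontag}. If this choice makes the CLF decay at a rate proportional to its value, one also obtains an explicit exponential estimate of the solutions~\cite{Ames}. The estimate presumes that the input is recomputed continuously. A digital controller holds the input constant between updates, and the time between two updates, called the \emph{dwell time}, cannot be arbitrarily small. Event-triggered controllers~\cite{Tabuada,Marchand,Seuret} postpone each update until a condition on the state calls for it.

How much of the convergence rate survives such an implementation, and at what dwell time? Proskurnikov and Mazo~\cite{PM18} showed that any fraction $\sigma<1$ of the rate can be retained, with a dwell time bounded below by a multiple of $(1-\sigma)^2$. Besides regularity, they require the closed-loop velocity to be dominated by the gradient of the CLF and to make a uniformly obtuse angle with it. This \emph{non-degeneracy condition} is kept in the journal version~\cite{PM20}, which treats general convergence rates. It involves the plant, the CLF and the feedback together, and the difficulty of meeting it is pointed out in the conclusion of~\cite{PM18}.

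In this paper, we show that the condition can always be met for a broad class of systems. Let the system be affine, with locally Lipschitz vector fields, a closed convex input set and a locally bounded nominal feedback. Let the CLF have a locally Lipschitz gradient and be strongly convex near the origin. Then the feedback can be replaced, with no loss of rate, by one for which the algorithm of~\cite{PM18} has positive dwell time. With one more derivative of the data, the dwell time is at least a multiple of $\sqrt{1-\sigma}$. For general nonlinear systems under the assumptions of~\cite{PM18}, we obtain the order $1-\sigma$ with the original feedback. Both orders are optimal in the worst case, among all controllers with piecewise constant inputs.

\section{Preliminaries and problem setup}

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $\Ball_r$ for the closed ball of radius $r$ about $0$, and $G'$ for the Jacobian of a map $G$. A constant in an inequality involving a point $x$ is \emph{locally uniform} if, on each bounded set, one value serves for all $x$.

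\subsection{Exponentially stabilizing CLFs}

Consider the system
\begin{equation}\label{eq.sys}
\dot x=F(x,u),\qquad x\in\R^d,\quad u\in U\subseteq\R^m,
\end{equation}
where $F(\cdot,u)$ is locally Lipschitz for every $u\in U$. Throughout, $V\in C^1(\R^d)$ is radially unbounded, $V(0)=0$, and $V(x)>0$ for $x\ne0$. Put
\[
W(x,u)=V'(x)F(x,u),\qquad B(x)=\{y:V(y)\le V(x)\}.
\]

\begin{definition}
Let $\gamma>0$. A map $k:\R^d\to U$ is a \emph{$\gamma$-feedback} if
\[
W(x,k(x))\le-\gamma V(x)\quad\forall x,\qquad F(0,k(0))=0.
\]
If such a map exists, $V$ is an \emph{exponentially stabilizing CLF} (ES-CLF) with exponent $\gamma$.
\end{definition}

This is the definition used in~\cite{PM18}; no continuity of $k$ is required. We fix an ES-CLF $V$ and a $\gamma$-feedback $\U$, called \emph{nominal}, and write $\bar F(x)=F(x,\U(x))$.

\subsection{CLFs and sampled control}

The design of Tabuada~\cite{Tabuada} starts from a Lipschitz feedback and a Lyapunov inequality expressing input-to-state stability (ISS) with respect to measurement errors. Ong and Cort\'es~\cite{Ong} enforce a prescribed convergence rate in the same setting. The controllers of Marchand et al.~\cite{Marchand} rest on Sontag's formula, whose values must therefore be admissible. Seuret et al.~\cite{Seuret} trigger on the derivative of $V$ without an ISS hypothesis, but in general do not exclude accumulation of events.

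The closest result is the main theorem of~\cite{PM18}. It uses Assumptions~\ref{as.F} and~\ref{as.V} below and the non-degeneracy condition
\begin{equation}\label{eq.nd}
|\bar F(x)|\le M_1|V'(x)|,\qquad V'(x)\bar F(x)\le-M_2|V'(x)|\,|\bar F(x)|,
\end{equation}
with locally uniform constants $M_1,M_2>0$.

For time-triggered sampling, preservation of exponential stability is studied in~\cite{Pro20,Vallarella}. Ne\v si\'c and Gr\"une~\cite{NesicGrune} improve a continuous-time feedback by corrections expanded in powers of the sampling period. Taylor et al.~\cite{Taylor} impose decrease of the CLF along an Euler step, and obtain practical stability for feedback linearizable systems with stable zero dynamics.

In contrast to~\cite{Tabuada,Ong}, we assume neither an ISS inequality nor a Lipschitz feedback. In contrast to~\cite{NesicGrune,Taylor}, the redesigned feedback in our main theorem does not depend on a sampling period. In contrast to~\cite{PM18,PM20}, our result for affine systems does not assume~\eqref{eq.nd}. We do not treat the non-exponential rates of~\cite{PM20}.

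\subsection{Problem setup}

By a \emph{sample-and-hold controller} we mean any rule that assigns to each initial state $x_0$ instants $0=t_0<t_1<\dots$ and an input that is constant on each interval $[t_n,t_{n+1})$. The sequence may end with $t_{n+1}=\infty$. The \emph{dwell time} is $\DT(x_0)=\inf_n(t_{n+1}-t_n)$. It is \emph{locally uniformly positive} if its infimum over every compact set of initial states is positive.

\medskip\noindent\textbf{Problem.} Given $\sigma\in(0,1)$, find an event-triggered controller with locally uniformly positive dwell time such that
\begin{equation}\label{eq.goal}
V(x(t))\le V(x_0)e^{-\sigma\gamma t}\qquad\forall t\ge0,
\end{equation}
and determine the best order of the dwell time that can be guaranteed as $\sigma\to1$.

\section{Event-triggered controller design}

We use the triggering rule of~\cite{PM18}, but treat the feedback as a design parameter. Given a $\gamma'$-feedback $k$ with $\gamma'>\sigma\gamma$, set
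\begin{equation}\label{eq.alg}
\begin{gathered}
u(t)=u_n=k(x(t_n)),\qquad t\in[t_n,t_{n+1}),\\
t_{n+1}=\inf\{t>t_n:\ W(x(t),u_n)=-\sigma\gamma V(x(t))\}.
\end{gathered}
\end{equation}
Here $t_{n+1}=\infty$ if the set is empty or $x(t_n)=0$. The algorithm of~\cite{PM18} is the case $k=\U$.

\subsection{Solutions between sampling instants}

For $x\ne0$, let $T_\sigma(x)$ be the instant $t_1$ for the initial state $x$. It is positive, since $W(x,k(x))<-\sigma\gamma V(x)$. Up to this instant $\dot V\le-\sigma\gamma V$, so the solution stays in the compact set $B(x)$ and cannot blow up. By induction,
\begin{equation}\label{eq.red}
\DT(x_0)\ge\inf\{T_\sigma(x):x\in B(x_0),\ x\ne0\}.
\end{equation}
Whenever the right-hand side is positive, the closed-loop solution is unique, forward complete, and satisfies~\eqref{eq.goal}. It is thus enough to study one holding interval.

\begin{proposition}\label{pr.hold}
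Let $F(\cdot,u)$ be $\varrho$-Lipschitz on $B(x)$, and let the solution of $\dot\xi=F(\xi,u)$, $\xi(0)=x$, stay in $B(x)$ on $[0,\tau]$. Then
\begin{equation}\label{eq.hold}
|\xi(t)-x|\le te^{\varrho t}|F(x,u)|,\qquad 0\le t\le\tau.
\end{equation}
If also $\varrho\tau\le1/2$, then $\tau|F(x,u)|\le2\operatorname{diam}B(x)$.
\end{proposition}
\begin{proof}
Put $v=F(x,u)$. Since $|\dot\xi(t)|\le|v|+\varrho\int_0^t|\dot\xi(s)|\,ds$, Gronwall's lemma gives $|\dot\xi(t)|\le e^{\varrho t}|v|$, and~\eqref{eq.hold} follows. If $\varrho\tau\le1/2$, then
\[
|\xi(\tau)-x-\tau v|\le\varrho\int_0^\tau|\xi(t)-x|\,dt\le\tfrac12\varrho\tau^2\sqrt e\,|v|\le\tfrac12\tau|v|.
\]
Hence $\tau|v|\le2|\xi(\tau)-x|$.
\end{proof}

\subsection{Dwell time estimates}

We start with the two regularity assumptions of~\cite{PM18}.

\begin{assumption}\label{as.F}
The map $F(\cdot,\U(x))$ is Lipschitz on $B(x)$ with a locally uniform constant $\varrho$.
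\end{assumption}

\begin{assumption}\label{as.V}
The gradient $V'$ is locally Lipschitz.
\end{assumption}

If $\nu$ is a Lipschitz constant of $V'$ on a ball $\Ball_r$, then $|V'(x)|\le\nu|x|$ and $V(x)\le\nu|x|^2/2$ there, because $V'(0)=0$.

\begin{definition}
The function $V$ has \emph{quadratic growth} if $V(x)\ge a|x|^2$ with a locally uniform $a>0$. A feedback $k$ is \emph{slow} if $|F(x,k(x))|\le K|x|$ with a locally uniform $K$.
\end{definition}

Our first lemma splits~\eqref{eq.nd} into a property of the CLF and a property of the feedback.

\begin{lemma}\label{lem.nd}
Under Assumption~\ref{as.V}, the following are equivalent:
(a) condition~\eqref{eq.nd};
(b) the first inequality in~\eqref{eq.nd};
(c) $V$ has quadratic growth and $\U$ is slow.
\end{lemma}
\begin{proof}
We work on a fixed sublevel set of $V$. Clearly (a) implies (b). Under (b), $|\bar F(x)|\le M_1\nu|x|$ and $\gamma V\le|V'||\bar F|\le M_1|V'|^2$. The latter is a Polyak--\L ojasiewicz inequality, and it gives quadratic growth by a standard argument~\cite{Karimi}, which we recall. Along the solution of $\dot y=-V'(y)^\top$, $y(0)=x\ne0$, the function $V$ decays exponentially, so $y\to0$. Moreover,
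\[
\frac{d}{dt}\sqrt{V(y)}=-\frac{|V'(y)|^2}{2\sqrt{V(y)}}\le-\frac12\sqrt{\gamma/M_1}\,|\dot y|.
\]
Integration yields $V(x)\ge\gamma|x|^2/(4M_1)$, proving (c).

Under (c), $\gamma a|x|^2\le-V'(x)\bar F(x)\le K|x||V'(x)|$ and $|V'(x)||\bar F(x)|\le\nu K|x|^2$. So~\eqref{eq.nd} holds with $M_1=K^2/(\gamma a)$ and $M_2=\gamma a/(\nu K)$.
\end{proof}

Many nominal feedbacks, such as relay feedbacks, fail to be slow. The next two assumptions allow us to repair this.

\begin{assumption}\label{as.aff}
The system is affine, $F(x,u)=f(x)+g(x)u$, with locally Lipschitz $f$ and $g$. The set $U$ is closed and convex, and $\U$ is locally bounded.
\end{assumption}

\begin{assumption}\label{as.conv}
There are $r,\mu>0$ such that $(V'(y)-V'(x))(y-x)\ge\mu|y-x|^2$ for all $x,y\in\Ball_r$.
\end{assumption}

Local boundedness of $\U$ is automatic for compact $U$. Under Assumption~\ref{as.aff}, every locally bounded feedback satisfies Assumption~\ref{as.F}. Assumption~\ref{as.conv} is strong convexity near the origin, and it implies quadratic growth. For $V\in C^2$, both properties are equivalent to positive definiteness of $V''(0)$. Thus, by Lemma~\ref{lem.nd}, \emph{every $C^2$ function covered by the theorem of~\cite{PM18} satisfies Assumption~\ref{as.conv}.}

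\begin{lemma}\label{lem.slow}
Under Assumptions~\ref{as.V}--\ref{as.conv}, there exists a slow, locally bounded $\gamma$-feedback.
\end{lemma}

The exponent here is exactly that of the nominal feedback. To obtain longer dwell times we use extra smoothness, measured by a parameter $\beta\in[0,1]$.

\begin{assumption}\label{as.hol}
Either $\beta=0$, or $\beta\in(0,1]$ and the derivatives $f'$, $g'$, $V''$ exist and are locally H\"older continuous with exponent $\beta$.
\end{assumption}

Define
\[
\ell(y,u)=W(y,u)+\gamma V(y),\qquad D(x)=\{y:|y-x|\le|x|/2\}.
\]
We look for an input $k(x)$ that remains almost as good at the points near $x$ as at $x$ itself:
\begin{equation}\label{eq.key}
\ell(y,k(x))\le\Lambda|x|^{1-\beta}|y-x|^{1+\beta}\qquad\forall x\ne0,\ \ y\in B(x)\cap D(x).
\end{equation}

\begin{lemma}\label{lem.key}
Under Assumptions~\ref{as.V}--\ref{as.hol}, there exists a slow, locally bounded $\gamma$-feedback $k$ that satisfies~\eqref{eq.key} with a locally uniform $\Lambda>0$.
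\end{lemma}

Lemmas~\ref{lem.slow} and~\ref{lem.key} are proved in the Appendix, by an implicit Euler step and a minimax argument, respectively. We now state the main result.

\begin{theorem}\label{th.main}
Let $V$ be an ES-CLF with exponent $\gamma$.
\begin{enumerate}
\item[(i)] \emph{General systems.} Let Assumptions~\ref{as.F} and~\ref{as.V} hold, let $V$ have quadratic growth, and let $\sigma\in(0,1)$. Algorithm~\eqref{eq.alg} with $k=\U$ has locally uniformly positive dwell time if and only if $\U$ is slow. In that case it provides~\eqref{eq.goal}, and
\[
\DT(x_0)\ge c\,(1-\sigma).
\]
\item[(ii)] \emph{Affine systems.} Let Assumptions~\ref{as.V}--\ref{as.hol} hold. There is a locally bounded $\gamma$-feedback $k$ such that, for every $\sigma\in(0,1)$, Algorithm~\eqref{eq.alg} provides~\eqref{eq.goal} and
\[
\DT(x_0)\ge c\,(1-\sigma)^{1/(1+\beta)}.
\]
\end{enumerate}
In both parts, $c>0$ is locally uniform in $x_0$ and independent of $\sigma$.
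\end{theorem}

\begin{proof}
Fix a sublevel set $\Omega$ of $V$, and take all locally uniform constants on a ball containing it.

\emph{Step 1: from~\eqref{eq.key} to a dwell time.} Suppose that $V$ has quadratic growth and that $k$ is a slow $\gamma$-feedback satisfying Assumption~\ref{as.F} and~\eqref{eq.key}. We may take $K\ge1$; put $N=Ke^{\varrho}$. Let $x\in\Omega\setminus\{0\}$, and let $\xi$ be the solution from $x$ with the constant input $k(x)$. For $t\le\min\{T_\sigma(x),1/(2N)\}$, estimate~\eqref{eq.hold} gives $|\xi(t)-x|\le Nt|x|\le|x|/2$. Hence $\xi(t)\in B(x)\cap D(x)$ and $V(\xi(t))\ge a|x|^2/4$. By~\eqref{eq.key},
\begin{equation}\label{eq.loss}
\ell(\xi(t),k(x))\le\frac{4\Lambda}{a}(Nt)^{1+\beta}\,V(\xi(t)).
\end{equation}
At the event, the left-hand side equals $(1-\sigma)\gamma V(\xi(t))$. Therefore
\begin{equation}\label{eq.T}
T_\sigma(x)\ge\frac1N\min\left\{\frac12,\ \Big(\frac{\gamma a(1-\sigma)}{4\Lambda}\Big)^{1/(1+\beta)}\right\}.
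\end{equation}
By~\eqref{eq.red}, the same bound holds for $\DT(x_0)$, $x_0\in\Omega$. Together with Lemma~\ref{lem.key}, this proves (ii).

\emph{Step 2: sufficiency in (i).} Let $k$ be any slow $\gamma$-feedback satisfying Assumption~\ref{as.F}, and let $u=k(x)$. We have
\begin{equation}\label{eq.diff}
W(y,u)-W(x,u)=V'(y)[F(y,u)-F(x,u)]+[V'(y)-V'(x)]F(x,u).
\end{equation}
For $y\in B(x)\cap D(x)$, this is at most $\nu(3\varrho/2+K)|x||y-x|$. Since $V(y)\le V(x)$ and $\ell(x,u)\le0$, inequality~\eqref{eq.key} holds with $\beta=0$. Step~1 now applies.

\emph{Step 3: necessity in (i).} Suppose that $\DT\ge\tau>0$ on $\Omega$, and decrease $\tau$ so that $\varrho\tau\le1/2$. For $x\in\Omega$, Proposition~\ref{pr.hold} gives
\[
\tau|\bar F(x)|\le2\operatorname{diam}B(x)\le4\sqrt{V(x)/a}\le4\sqrt{\nu/(2a)}\,|x|.
\]
Thus $\U$ is slow.
\end{proof}

By Lemma~\ref{lem.nd}, part (i) applies whenever the main theorem of~\cite{PM18} does, and replaces the order $(1-\sigma)^2$ obtained there by $1-\sigma$. Part (ii) does not need~\eqref{eq.nd}. For instance, let $f,g\in C^2$, let $U$ be compact and convex with $0\in F(0,U)$, and let $V\in C^3$ with $V''(0)$ positive definite. Then the inequality $\min_{u\in U}W(x,u)\le-\gamma V(x)$ alone guarantees a dwell time of order $\sqrt{1-\sigma}$.

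Inequality~\eqref{eq.key} plays the role of the ISS inequality in~\cite{Tabuada,Ong}, and Step~1 follows the reasoning customary there. The difference is that~\eqref{eq.key} is derived rather than assumed. Once the constants are known, $k(x)$ can be found from a convex feasibility problem: the constraints are $u\in U$, bounds on $|u|$ and $|F(x,u)|$, and the inequalities~\eqref{eq.key}, which are affine in $u$.

\subsection{Extensions}

\subsubsection{Prescribed sampling instants and the exact exponent}

The feedback from Theorem~\ref{th.main}(ii) can also be used without monitoring the state between samples.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as.V}--\ref{as.hol} hold, and let $k$ be the feedback from Lemma~\ref{lem.key}. For each sublevel set $\Omega$ of $V$ there are $h,C>0$ with the following property. If $x_0\in\Omega$, $t_{n+1}-t_n\le h$, $t_n\to\infty$, and $u(t)=k(x(t_n))$ on $[t_n,t_{n+1})$, then
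\[
\frac{d}{dt}V(x(t))\le-\big(\gamma-C(t-t_n)^{1+\beta}\big)V(x(t)),\qquad t\in(t_n,t_{n+1}).
\]
\end{corollary}
\begin{proof}
Let $h$ be the right-hand side of~\eqref{eq.T} for $\sigma=1/2$. Then the solution stays in $\Omega$, and~\eqref{eq.loss} applies on each holding interval.
\end{proof}

For $\beta=1$, periodic sampling with a small period $\tau$ thus loses only $O(\tau^2)$ of the rate. One can also keep the full rate. Take $t_{n+1}-t_n=h(n+1)^{-q}$ with $1/3<q<1$. Then $\sum_n(t_{n+1}-t_n)^3<\infty$, so $V(x(t))\le C'V(x_0)e^{-\gamma t}$. This schedule has no positive dwell time, but it makes only $O(t^{1/(1-q)})$ updates up to time $t$. The power $1/(1-q)$ can be arbitrarily close to $3/2$. Example~1 shows that no power below $3/2$ suffices in general.

\subsubsection{Homogeneous convex CLFs}

For homogeneous convex CLFs we can say exactly how much convexity is needed, and Assumption~\ref{as.V} can be omitted.

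\begin{theorem}\label{th.hom}
Let $V\in C^1(\R^d)$ be positive definite and convex, with $V(\lambda x)=\lambda^pV(x)$ for all $\lambda>0$ and some $p>1$.
\begin{enumerate}
\item[(i)] Let $V$ be strictly convex. Suppose that $V$ is an ES-CLF with exponent $\gamma$ for a system satisfying Assumption~\ref{as.aff}. Then for each $\sigma\in(0,1)$ there is a feedback $k$ for which Algorithm~\eqref{eq.alg} provides~\eqref{eq.goal} with locally uniformly positive dwell time.
\item[(ii)] If $V$ is not strictly convex, it is an ES-CLF for some system satisfying Assumption~\ref{as.aff} for which no sample-and-hold controller with locally uniformly positive dwell time ensures even $V(x(t))\le V(x_0)$ for all $x_0$ and $t$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (i) covers, for example, $V(x)=\sum_i|x_i|^p$ for every $p>1$. Here the feedback may depend on $\sigma$, and we claim no particular order of the dwell time.

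\section{Examples}

Examples~1 and~2 show that the exponents in Theorem~\ref{th.main} are optimal. Examples~3 and~4 concern its hypotheses. All the negative statements hold for arbitrary sample-and-hold controllers.

\subsection{Example 1. The square root cannot be improved}

Identify $\R^2$ with $\mathbb C$, and consider the bilinear system
\[
\dot z=2iz+u\bar z,\qquad u\in\mathbb C,\quad|u|\le1,\qquad V(z)=|z|^2.
\]
The feedback $\U(z)=-z^2/|z|^2$, $\U(0)=0$, gives $\dot z=(2i-1)z$. So $\gamma=2$, and Assumptions~\ref{as.F}--\ref{as.hol} hold with $\beta=1$.

Let $z(0)\ne0$. On an interval where $u=-se^{i\alpha}$ is constant, $0\le s\le1$, put $\varphi=2\arg z-\alpha$. Then $\dot z/z=2i-se^{-i\varphi}$, and hence
\[
\dot\varphi=4+2s\sin\varphi\in[2,6],\qquad
\frac{d}{dt}(\ln V+2t)=2(1-s\cos\varphi)\ge1-\cos\varphi.
\]
If this interval has length $h\le1$ and starts with $\varphi=\varphi_0$, then $\ln V+2t$ increases on it by at least
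\[
\frac16\int_{\varphi_0}^{\varphi_0+2h}(1-\cos\varphi)\,d\varphi\ge\frac{h-\sin h}{3}\ge\frac{h^3}{21}.
\]
Let $n(t)$ be the number of sampling instants in $[0,t)$. These instants and the integers cut $[0,t]$ into at most $n(t)+t$ such intervals. By Jensen's inequality,
\[
\ln\frac{V(z(t))}{V(z(0))}\ge-2t+\frac{t^3}{21\,(n(t)+t)^2}.
\]
Consequently, an estimate $V(z(t))\le Ce^{-2\sigma t}$ with $\sigma<1$ and any constant $C$ forces
\[
\liminf_{t\to\infty}\frac{n(t)}t\ge\frac1{\sqrt{42(1-\sigma)}}-1.
\]
Thus even the \emph{average} time between updates is $O(\sqrt{1-\sigma})$ as $\sigma\to1$, from every nonzero initial state. Since the data are polynomial, further smoothness cannot improve the exponent $1/2$. For $\sigma=1$, the same inequality gives $\liminf_{t\to\infty}n(t)/t^{3/2}>0$.

\subsection{Example 2. Limited smoothness}

Fix $\beta\in[0,1]$ and a nonzero smooth function $\psi$ with support in $(1,2)$ and $0\le\psi\le1/2$. Put
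\[
b(x)=\sum_{j\ge2}(-1)^j2^{-j(1+\beta)}\psi\big(2^j(1-x)\big).
\]
The terms have disjoint supports in $(1/2,1)$. The first two derivatives of the $j$th term are $O(2^{-j\beta})$ and $O(2^{j(1-\beta)})$. Hence $b$ and $|b|$ are Lipschitz, and have $\beta$-H\"older derivatives if $\beta>0$. Consider
\[
\dot x=-x+|b(x)|+b(x)u,\qquad|u|\le1,\qquad V(x)=x^2.
\]
The feedback $\U=-\operatorname{sign}b$ gives $\dot x=-x$. So $\gamma=2$, and Assumptions~\ref{as.F}--\ref{as.hol} and~\eqref{eq.nd} hold.

Let $x_0=1$, and let $u$ be constant on $[0,\tau]$, where $0<\tau\le1/2$. On this interval $1/2\le x\le1$ and $-1\le\dot x\le-1/4$. Since $|b|+bu\ge0$,
\[
\ln V(x(\tau))+2\tau=2\int_0^\tau\frac{|b|+bu}{x}\,dt\ge2\int_{1-\tau/4}^1(|b|+bu)\,dx.
\]
Choose $j$ with $2^{1-j}\le\tau/4<2^{2-j}$. The terms $j$ and $j+1$ are supported in $[1-\tau/4,1]$, and $bu\ge0$ on one of the two supports. The right-hand side is therefore at least $2(\tau/32)^{2+\beta}\int\psi$. Under~\eqref{eq.goal}, the left-hand side is at most $2(1-\sigma)\tau$. Taking $\tau=\min\{t_1,1/2\}$, we get
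\[
\DT(1)=O\big((1-\sigma)^{1/(1+\beta)}\big)\qquad\text{as }\sigma\to1.
\]
So the exponent in Theorem~\ref{th.main}(ii) is optimal for every $\beta$. The case $\beta=0$ shows the same for part (i).

\subsection{Example 3. Loss of convexity in the input}

First, the square root law needs a convex input set. Let
\[
\dot x_1=-x_1+ux_2,\qquad\dot x_2=-x_2,\qquad U=\{-1,1\},\qquad V(x)=|x|^2.
\]
Any feedback with $ux_1x_2\le0$ is a slow $2$-feedback. From the state $(0,1)$, either constant input gives $V(x(t))=e^{-2t}(1+t^2)$. Since $\ln(1+t^2)\ge t^2/2$ on $[0,1]$, estimate~\eqref{eq.goal} forces $\min\{t_1,1\}\le4(1-\sigma)$.

Second, a non-affine system with an ES-CLF may admit no dwell time at all. Let
\[
\dot x_1=u,\qquad\dot x_2=(1-2u^2)x_2,\qquad U=\R,\qquad V(x)=|x|^2.
\]
Put $\U(0)=0$. For $x\ne0$, put $\U(x)=-1-x_1$ if $x_1\ge0$, and $\U(x)=1-x_1$ otherwise. This is a locally bounded $2$-feedback, and Assumptions~\ref{as.F}, \ref{as.V} and~\ref{as.conv} hold. Suppose that an input has positive dwell time and $x_1(t)\to0$. Then $u(t)\to0$, so $|x_2(t)|\to\infty$ unless $x_2(0)=0$. Hence no input with positive dwell time steers a state with $x_2\ne0$ to the origin, even asymptotically.

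\subsection{Example 4. A CLF with singular Hessian}

Consider the linear system and the strictly convex function
\[
\dot x_1=-x_1+x_2,\qquad\dot x_2=u\in\R,\qquad V(x)=x_1^2+|x_2|^3.
\]
For $\U(x)=-(x_2+\operatorname{sign}x_2)/3$, with $\operatorname{sign}0=0$, one has $W(x,\U(x))=-V(x)-(x_1-x_2)^2$. All hypotheses of Theorem~\ref{th.main}(ii) hold with $\gamma=\beta=1$, except Assumption~\ref{as.conv}. From the state $(0,\varepsilon)$, $\varepsilon>0$, a constant input gives
\[
x_1(t)=\varepsilon(1-e^{-t})+u\,(t-1+e^{-t}).
\]
The two functions of $t$ are linearly independent on each interval $[0,\tau]$. Hence $\max_{[0,\tau]}|x_1|\ge c_\tau\varepsilon$, with $c_\tau>0$ independent of $u$ and $\varepsilon$. For small $\varepsilon$ we obtain $\max_{[0,\tau]}V(x(t))\ge c_\tau^2\varepsilon^2>\varepsilon^3=V(x(0))$. So~\eqref{eq.goal} is incompatible with a locally uniformly positive dwell time.

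\section{Conclusion}

For affine systems with a closed convex input set, a locally bounded feedback and a $C^{1,1}$ ES-CLF that is strongly convex near the origin, the non-degeneracy condition of~\cite{PM18} can always be met by changing the feedback, at no cost in the exponent. The best dwell time that can be guaranteed in this class has order $(1-\sigma)^{1/(1+\beta)}$, ranging from $1-\sigma$ for Lipschitz data to $\sqrt{1-\sigma}$ for smooth data. For general systems under the assumptions of~\cite{PM18}, the best order is $1-\sigma$.

Two questions remain open: whether similar results hold for the non-exponential rates of~\cite{PM20}, and whether local boundedness of the nominal feedback can be relaxed.

\begin{thebibliography}{99}
\bibitem{Acary} V.~Acary and B.~Brogliato. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. \emph{Systems Control Lett.} 59, 2010.
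\bibitem{Ames} A.~D. Ames, K.~Galloway, K.~Sreenath, and J.~W. Grizzle. Rapidly exponentially stabilizing control Lyapunov functions and hybrid zero dynamics. \emph{IEEE Trans. Autom. Control} 59, 2014.
\bibitem{Artstein} Z.~Artstein. Stabilization with relaxed controls. \emph{Nonlinear Anal.} 7, 1983.
\bibitem{Brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{CL} F.~H. Clarke and Yu.~S. Ledyaev. Mean value inequalities. \emph{Proc. Amer. Math. Soc.} 122, 1994.
\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Autom. Control} 42, 1997.
\bibitem{Karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. In \emph{Proc. ECML PKDD}, 2016.
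\bibitem{Marchand} N.~Marchand, S.~Durand, and J.~F. Guerrero Castellanos. A general formula for event-based stabilization of nonlinear systems. \emph{IEEE Trans. Autom. Control} 58, 2013.
\bibitem{NesicGrune} D.~Ne\v si\'c and L.~Gr\"une. Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation. \emph{Automatica} 41, 2005.
\bibitem{Ong} P.~Ong and J.~Cort\'es. Performance-barrier-based event-triggered control with applications to network systems. arXiv:2108.12702.
\bibitem{Pro20} A.~V. Proskurnikov. Does sample-time emulation preserve exponential stability? In \emph{Proc. HSCC}, 2020.
\bibitem{PM18} A.~V. Proskurnikov and M.~Mazo Jr. Lyapunov design for event-triggered exponential stabilization. In \emph{Proc. HSCC}, 111--119, 2018. arXiv:1802.01025.
\bibitem{PM20} A.~V. Proskurnikov and M.~Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. \emph{IEEE Trans. Autom. Control} 65(2):507--521, 2020.
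\bibitem{Seuret} A.~Seuret, C.~Prieur, and N.~Marchand. Stability of non-linear systems by means of event-triggered sampling algorithms. \emph{IMA J. Math. Control Inform.} 31, 2014.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{Sontag} E.~D. Sontag. A ``universal'' construction of Artstein's theorem on nonlinear stabilization. \emph{Systems Control Lett.} 13, 1989.
\bibitem{Tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Autom. Control} 52, 2007.
\bibitem{Taylor} A.~J. Taylor, V.~D. Dorobantu, Y.~Yue, P.~Tabuada, and A.~D. Ames. Sampled-data stabilization with control Lyapunov functions via quadratically constrained quadratic programs. arXiv:2103.03937.
\bibitem{Vallarella} A.~J. Vallarella and H.~Haimovich. On the stability of nonlinear sampled-data systems and their continuous-time limits. arXiv:2202.10549.
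\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem.slow}}

We minimize $V$ over one Euler step and apply the CLF inequality at the \emph{end} of the step. Implicit steps of this kind are familiar from the theory of monotone operators~\cite{Brezis} and from chattering-free discretization of sliding modes~\cite{Acary}.

\begin{proposition}\label{pr.step}
Let Assumption~\ref{as.aff} hold. Suppose that on $\Ball_r$ the function $V$ is strictly convex and $a_1|x|^p\le V(x)\le a_2|x|^p$, where $a_1,a_2,p>0$. Put $\kappa=2(a_2/a_1)^{1/p}$. Let $S\subseteq U$ be the closed convex hull of $\U(\Ball_r)$, and let $L>0$ be a common Lipschitz constant on $\Ball_r$ of the maps $F(\cdot,u)$, $u\in S$.

If $0<|x|<r/\kappa$, there is a continuous map $h\mapsto v_h\in F(x,S)$ on $(0,1/L]$ such that $y=x+hv_h$ satisfies $|y|\le\kappa|x|$ and
\begin{equation}\label{eq.step}
V'(x)v_h+\gamma V(x)\le\big(L|V'(y)|+\gamma|V'(x)|\big)|y-x|-\frac1h\big(V'(y)-V'(x)\big)(y-x).
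\end{equation}
\end{proposition}

\begin{proof}
The sets $S$ and $F(x,S)$ are compact and convex. Minimize $V(x+hv)$ over those $v\in F(x,S)$ for which $x+hv\in\Ball_r$. The vector $v=F(x,\U(0))$ is feasible, since $|v|\le L|x|$ and so $|x+hv|\le2|x|$. Hence a minimizer $v_h$ exists, and it is unique by strict convexity. Comparison with this feasible vector gives $V(y)\le a_2(2|x|)^p$, so $|y|\le\kappa|x|<r$. The constraint $x+hv\in\Ball_r$ is therefore inactive, and
\begin{equation}\label{eq.vi}
V'(x+hv_h)(w-v_h)\ge0\qquad\forall w\in F(x,S).
\end{equation}
If $h_j\to h>0$, any limit point $v$ of $v_{h_j}$ satisfies $|x+hv|\le\kappa|x|$ and~\eqref{eq.vi} with $v$ in place of $v_h$. By convexity $v$ is a minimizer, so $v=v_h$. This proves continuity.

Now take $w=F(x,\U(y))$ in~\eqref{eq.vi}. We obtain
\[
V'(y)v_h\le V'(y)F(x,\U(y))\le-\gamma V(y)+L|V'(y)||y-x|.
\]
Convexity gives $V(x)-V(y)\le|V'(x)||y-x|$. Finally,
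\[
V'(x)v_h=V'(y)v_h-h^{-1}\big(V'(y)-V'(x)\big)(y-x).
\]
These three relations give~\eqref{eq.step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.slow}]
Take $r,\mu$ from Assumption~\ref{as.conv}, and let $\nu$ be a Lipschitz constant of $V'$ on $\Ball_r$. Proposition~\ref{pr.step} applies with $p=2$, $a_1=\mu/2$, $a_2=\nu/2$. Put
\[
K=\max\{(L\kappa+\gamma)\nu/\mu,\ L(1+\kappa)\}.
\]
For $0<|x|<r/\kappa$, we have $|v_{1/L}|\le L(1+\kappa)|x|\le K|x|$, and~\eqref{eq.step} yields
\begin{equation}\label{eq.sign}
V'(x)v_h+\gamma V(x)\le\mu h|v_h|\big(K|x|-|v_h|\big).
\end{equation}
If $|v_h|=K|x|$ for some $h$, put $v=v_h$. Otherwise, by continuity, $|v_h|<K|x|$ for all $h\in(0,1/L]$; then let $v$ be a limit point of $v_h$ as $h\to0$. In both cases~\eqref{eq.sign} shows that
\[
v\in F(x,S),\qquad|v|\le K|x|,\qquad V'(x)v\le-\gamma V(x).
\]
Choose $k_0(x)\in S$ with $F(x,k_0(x))=v$. For $x=0$ and for $|x|\ge r/\kappa$, put $k_0(x)=\U(x)$. Then $k_0$ is a locally bounded $\gamma$-feedback. It is slow, because $|\bar F(x)|/|x|$ is bounded on bounded subsets of $\{|x|\ge r/\kappa\}$.
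\end{proof}

\section{Proof of Lemma~\ref{lem.key}}

The next proposition passes from inputs that are good at individual points to one input that is almost good at all of them. The exchange of quantifiers is in the spirit of the mean value inequalities of Clarke and Ledyaev~\cite{CL}. Choosing an input with the help of a distance penalty is familiar from~\cite{CLSS}.

We use the following case of the minimax theorem~\cite{Sion}: if $P,S$ are nonempty compact convex subsets of Euclidean spaces, and $\Phi$ is continuous on $P\times S$ and affine in each argument, then $\min_S\max_P\Phi=\max_P\min_S\Phi$.

\begin{proposition}\label{pr.minimax}
Let $D\subseteq\R^d$ be convex, $S\subset\R^m$ compact and convex, and $\beta\in(0,1]$. Let $\ell(y,u)$ be $C^1$ in $y$ and affine in $u$. Suppose that
\[
\min_{u\in S}\ell(z,u)\le0\quad(z\in D),\qquad
|\ell'_y(y,u)-\ell'_y(z,u)|\le H|y-z|^\beta\quad(y,z\in D,\ u\in S).
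\]
Then for each $x\in D$ there is $u\in S$ such that $\ell(y,u)\le4H|y-x|^{1+\beta}$ for all $y\in D$.
\end{proposition}

\begin{proof}
Put $q=1+\beta$. Take $y_1,\dots,y_J\in D$ and weights $\lambda_i\ge0$ with sum $1$. Let $z=\sum_i\lambda_iy_i$, and choose $u\in S$ with $\ell(z,u)\le0$. Then
\[
\ell(y_i,u)\le\ell'_y(z,u)(y_i-z)+H|y_i-z|^q.
\]
The linear terms cancel on averaging. Using convexity of $|\cdot|^q$ twice, we get
\[
\sum_i\lambda_i\ell(y_i,u)\le2^{q-1}H\Big(\sum_i\lambda_i|y_i-x|^q+|z-x|^q\Big)\le4H\sum_i\lambda_i|y_i-x|^q.
\]
So the function $\Phi(\lambda,u)=\sum_i\lambda_i\big(\ell(y_i,u)-4H|y_i-x|^q\big)$ satisfies $\max_\lambda\min_u\Phi\le0$. By the minimax theorem, a single $u\in S$ satisfies the required inequality at all of $y_1,\dots,y_J$. The compact sets $\{u\in S:\ell(y,u)\le4H|y-x|^q\}$, $y\in D$, thus have the finite intersection property, and hence a common point.
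\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.key}]
Let $k_0$ be the feedback from Lemma~\ref{lem.slow}. If $\beta=0$, the estimate following~\eqref{eq.diff} shows that $k=k_0$ satisfies~\eqref{eq.key}. Assume that $\beta>0$.

Fix $x\ne0$ and put $j=\lceil|x|\rceil$. All constants below are taken on $\Ball_{2j}$, for inputs in the closed convex hull of $k_0(\Ball_{2j})$, so they depend on $x$ only through $j$. Let $S$ be the closed convex hull of $k_0(D(x))$; it is a compact subset of $U$. For $y,z\in D(x)$, slowness of $k_0$ and Lipschitz continuity of $F$ give
\[
|F(y,k_0(z))|\le K_0|z|+L|y-z|\le K|x|,\qquad K=\tfrac32K_0+L.
\]
Since $F$ is affine in $u$, it follows that
\begin{equation}\label{eq.hull}
|F(y,u)|\le K|x|\qquad\forall y\in D(x),\ u\in S.
\end{equation}
The gradient of $\ell$ is
\[
\ell'_y(y,u)=F(y,u)^\top V''(y)+V'(y)\big(F'_y(y,u)+\gamma I\big).
\]
On $D(x)$, the factors $F(\cdot,u)$ and $V'$ are Lipschitz and bounded by a multiple of $|x|$. The factors $V''$ and $F'_y(\cdot,u)+\gamma I$ are bounded and $\beta$-H\"older. Hence, for $y,z\in D(x)$ and $u\in S$,
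\[
|\ell'_y(y,u)-\ell'_y(z,u)|\le C\big(|y-z|+|x||y-z|^\beta\big)\le C(1+j^\beta)|x|^{1-\beta}|y-z|^\beta,
\]
where we used $|y-z|\le|x|\le j$. Also $\ell(z,k_0(z))\le0$ for $z\in D(x)$.

Proposition~\ref{pr.minimax}, with $D=D(x)$, gives an input $k(x)\in S$ satisfying~\eqref{eq.key} with $\Lambda=4C(1+j^\beta)$. Put $k(0)=\U(0)$. Taking $y=x$ in~\eqref{eq.key} shows that $k$ is a $\gamma$-feedback. It is slow by~\eqref{eq.hull}, and locally bounded because $k_0$ is. The constants are locally uniform, since $j$ takes finitely many values on a bounded set.
\end{proof}

\section{Proof of Theorem~\ref{th.hom}}

\begin{proof}[Proof of part (i)]
By homogeneity, $a_1|x|^p\le V(x)\le a_2|x|^p$ and $|V'(x)|\le a_3|x|^{p-1}$ on $\R^d$. Let $x\ne0$ and $j=\lceil|x|\rceil$. Apply Proposition~\ref{pr.step} with $r=\kappa j+1$. The first term on the right of~\eqref{eq.step} is at most $C|x|^{p-1}|y-x|$, where $C=(L\kappa^{p-1}+\gamma)a_3$.

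Put $\eta=(1-\sigma)\gamma a_1/(2C)$. Strict convexity, homogeneity and compactness give $\delta>0$, depending only on $j$ and $\sigma$, such that
\[
\big(V'(y)-V'(x)\big)(y-x)\ge\delta|x|^p\qquad\text{if }|y|\le\kappa|x|\text{ and }|y-x|\ge\eta|x|.
\]
Take $h=\min\{1/L,\ \delta/(C(1+\kappa))\}$, and choose $k(x)\in S$ with $F(x,k(x))=v_h$. If $|y-x|\ge\eta|x|$, the right-hand side of~\eqref{eq.step} is nonpositive. Otherwise it is at most $C\eta|x|^p\le(1-\sigma)\gamma V(x)/2$. In both cases,
\begin{equation}\label{eq.margin}
W(x,k(x))+\sigma\gamma V(x)\le-\tfrac12(1-\sigma)\gamma V(x).
\end{equation}
With $k(0)=\U(0)$, the map $k$ is a locally bounded $\frac{1+\sigma}2\gamma$-feedback. It is slow, since $|v_h|\le(1+\kappa)|x|/h$.

Now let $x\ne0$ range over a sublevel set of $V$, and let $\xi$ be the solution from $x$ with the constant input $k(x)$. By~\eqref{eq.hold}, $|\xi(t)-x|\le Nt|x|$ for $t\le\min\{T_\sigma(x),1/(2N)\}$, with $N\ge1$ independent of $x$. The gradient $V'$ is homogeneous of degree $p-1$ and uniformly continuous on $\Ball_2$. Therefore~\eqref{eq.diff} gives
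\[
W(\xi(t),k(x))-W(x,k(x))\le\omega(t)|x|^p,
\]
where $\omega$ is independent of $x$ and $\omega(t)\to0$ as $t\to0$. Since $V(\xi(t))\le V(x)$, inequality~\eqref{eq.margin} excludes an event as long as $\omega(t)<(1-\sigma)\gamma a_1/2$. The claim follows from~\eqref{eq.red}.
\end{proof}

\begin{proof}[Proof of part (ii)]
The function $G=V^{1/p}$ is the gauge of the convex set $\{V\le1\}$. It is convex, homogeneous of degree one, and $C^1$ away from $0$. Since $V$ is not strictly convex, it is affine on a nondegenerate segment. As $s\mapsto s^p$ is increasing and strictly convex, $G$ is a positive constant on this segment. Let $\bar x$ be its midpoint and $b$ a unit vector along it. Then $G'(\bar x)b=0$ and $G'(\bar x)\bar x=G(\bar x)>0$. Hence $\R^d=E\oplus Z$, where
\[
E=\operatorname{span}\{\bar x,b\},\qquad Z=\{w:G'(\bar x)w=0,\ b^\top w=0\}.
\]

\emph{Step 1: near $\bar x$, a motion along $b$ can be compensated within $Z$.} The linear function $x\mapsto G'(\bar x)x$ lies below $G$ and equals $G$ on the cone generated by the segment. So there is $\delta>0$ such that $G'(\bar x+e)=G'(\bar x)$ for all $e\in E$ with $|e|\le\delta$.

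Put $q(x)=G'(x)-G'(\bar x)$, and let $q_E,q_Z$ be the norms of the restrictions of this functional to $E$ and $Z$. Monotonicity of $G'$ gives $q(x)(x-\bar x-e)\ge0$ for all such $e$. Therefore
\[
\delta q_E\le|q(x)||x-\bar x|\le C(q_E+q_Z)|x-\bar x|,
\]
where $C$ depends only on $E$ and $Z$. It follows that $q_E\le q_Z$ for $x$ near $\bar x$. For these $x$, there is $w(x)\in Z$ with $|w(x)|\le1$ and $G'(x)(b+w(x))=q(x)(b+w(x))\le0$. By homogeneity, $w$ can be defined on an open cone $\Gamma\subset\R^d\setminus\{0\}$ containing $\bar x$ so that
\begin{equation}\label{eq.comp}
V'(x)(b+w(x))\le0\qquad\forall x\in\Gamma.
\end{equation}

\emph{Step 2: the system.} Choose a function $\alpha$, smooth on $\R^d\setminus\{0\}$ and homogeneous of degree zero, with $|\alpha|\le1$, $\alpha(\bar x)=1$, and $\alpha=-1$ outside $\Gamma$. The field $\alpha(x)x$, extended by zero at the origin, is globally Lipschitz. Consider the affine system
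\[
\dot x=\alpha(x)x+s(b-2x)+w,\qquad u=(s,w)\in[0,1]\times(Z\cap\Ball_1).
\]
Put $\U(x)=(1,w(x))$ in $\Gamma$, and $\U(x)=(0,0)$ elsewhere. Euler's identity $V'(x)x=pV(x)$ and~\eqref{eq.comp} show that $\U$ is a $p$-feedback. Assumption~\ref{as.aff} holds.

\emph{Step 3: the obstruction.} Suppose that a controller keeps $V(x(t))\le V(x_0)$ and has dwell time at least $\tau>0$ for all initial states $x_0=\varepsilon\bar x$, $0<\varepsilon\le1$. Let $u=(s,w)$ be its first input value. After decreasing $\tau$ if necessary, Proposition~\ref{pr.hold} gives $|F(\varepsilon\bar x,u)|=O(\varepsilon)$. Since $b^\top F(\varepsilon\bar x,u)=s+O(\varepsilon)$, we get $s=O(\varepsilon)$. But $V'(\varepsilon\bar x)$ annihilates $b$ and $Z$, so
\[
W(\varepsilon\bar x,u)=p(1-2s)V(\varepsilon\bar x)>0
\]
for small $\varepsilon$. Thus $V$ initially increases, which is a contradiction.
\end{proof}

\end{document}
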